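# The preprocessed Yaroslavsky filter with an arbitrary pilot: sharp risk bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The preprocessed Yaroslavsky (PY) filter smooths a noisy image with weights read off a preliminary estimate, the pilot. Salmon, Willett and Arias-Castro bounded its risk on cartoon images when the pilot is uniformly accurate away from the edges. We show that it suffices to control the expected fraction $p$ of pixels at which the pilot errs by more than a fixed fraction of the jump. For every pilot, however it depends on the data, the risk is at most of order
$$(\sigma^2/n^d)^{2\alpha/(d+2\alpha)}+\bigl(1+\sigma\sqrt{\log(1+\sigma)}\bigr)\,p .$$
A matching lower bound holds for $\sigma\ge1$. The factor multiplying $p$ is the price of using the same noise twice, and this reuse makes the earlier bound fail under strong noise. Splitting the noise removes the factor, for regions of any shape and without knowledge of $\alpha$.

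## 1 Introduction

Many denoising methods first compute a rough estimate $\tilde{\mathbf f}$ of the image and then average the noisy pixels that look alike in it. Salmon, Willett and Arias-Castro [1] named this scheme the PY filter. Their main result, [1, Theorem 2], assumes that with probability at least $1-\delta$,
$$|\tilde f_i-f_i|^2\le M=o(1)\quad\text{at every pixel farther than $\tilde h$ from the edge.}\tag{1}$$
It concludes that the best risk is of order $\tilde h+\delta+\mathcal R^{\rm WO}$, where $\mathcal R^{\rm WO}$ is the rate of an oracle that knows the weights. Condition (1) was verified for linear filters and left open for wavelet and curvelet thresholding. The argument in [1] also does not account for unreliable pixels that enter their neighbors' windows with weights correlated with their own noise.

The other analyses we know concern specific weights. Non-local means comes within a factor $(\log n)^{1/d}$ of the minimax rate at a fixed noise level [2]. Anisotropic variants and adaptive windows are studied in [3, 4], and minimax rates in [5]. In [6], the dependence between weights and noise is avoided by dividing the pixels into two sets. We know of no bound for a general pilot beyond [1].

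This paper makes three contributions.

- **A weaker hypothesis.** We replace (1) by a bound on the expected fraction of gross errors, wherever they lie. The PY filter is then close to the oracle itself, simultaneously for all bandwidths (Theorem 1). Any mean square error guarantee for the pilot suffices.
- **The exact cost.** For $\sigma\ge1$ we determine the worst-case risk over pilots up to constants (Theorem 3). The bound of [1] holds for bounded noise levels, but not for all growing ones (Proposition 1).
- **A way around the cost.** After noise splitting, the risk is $O(\mathcal R^{\rm WO}+p)$ for regions of arbitrary shape (Theorem 2). The bandwidth can be chosen from the data at no loss (Corollary 1).

Several tools are borrowed. The effect of deleting a small fraction of a Gaussian sample is the resilience bound of robust statistics [7]. Charging selection bias to the entropy of the selection is the idea of [8], and the covering argument in Theorem 2 is in the spirit of [9]. Noise splitting is taken from [10, 11], and the bandwidth rule is Lepski's [12].

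Section 2 sets up the problem and Section 3 describes neighborhood filters. Section 4 contains the results and their proofs. Section 5 applies them to particular pilots.

## 2 Problem formulation

We observe
$$y_i=f_i+\varepsilon_i,\qquad i\in\{1,\dots,n\}^d,$$
where $f_i=f(x_i)\in[0,1]$, $x_i=(i-\frac12\mathbf 1)/n$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. The noise level is known and may depend on $n$. Distances are in the sup norm.

Fix an integer $r\ge0$, a smoothness $\alpha\in[1,r+1]$ and $C_0\ge1$. As in [2], $\mathcal H_d(\alpha,C_0)$ consists of the functions $g:[0,1]^d\to[0,1]$ whose derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $C_0$, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $C_0$. Such a function is $dC_0$-Lipschitz. Its Taylor polynomial of degree $\lceil\alpha\rceil-1\le r$ approximates it to within $O(h^\alpha)$ at distance $h$.

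**Definition 1 (Cartoon images [1]).** The class $\mathcal F$ consists of the functions $f=f_\Omega\mathbb 1_\Omega+f_{\Omega^c}\mathbb 1_{\Omega^c}$ with $f_\Omega,f_{\Omega^c}\in\mathcal H_d(\alpha,C_0)$ and $|f_\Omega-f_{\Omega^c}|\ge1/C_0$ on $\partial\Omega$. Here $\Omega\subset(0,1)^d$ is the image of the Euclidean unit ball under an injective map $\phi:\mathbb R^d\to\mathbb R^d$, with $\phi$ and $\phi^{-1}$ both $C_0$-Lipschitz. The subclass $\mathcal F_0$ also requires $\Omega$ to be at distance at least $1/C_0$ from the frame $\partial[0,1]^d$.

We work with larger classes. Fix $\mu\in(0,1]$ and put $h_0=\mu/(8dC_0)$. A bandwidth $h=m/n$ is *admissible* if $m\ge1$ is an integer and $h\le h_0$. The window of pixel $i$ is $W_i=W_i(m)=\{j:\|j-i\|\le m\}$.

**Definition 2 (Piecewise smooth images).** An image belongs to $\mathcal G$ if its pixels carry labels $\chi(i)$, any number of them, such that $f_i=g_{\chi(i)}(x_i)$ with every $g_\chi\in\mathcal H_d(\alpha,C_0)$, and
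$$|f_i-f_j|\ge\mu\quad\text{whenever }\chi(i)\ne\chi(j)\text{ and }\|x_i-x_j\|\le h_0 .$$
It belongs to $\mathcal G_\rho$, $0<\rho\le1$, if in addition the set $S_i^*=\{j\in W_i:\chi(j)=\chi(i)\}$ has at least $\rho m^d$ elements, for every $i$ and every admissible $m/n$.

Thus $\mathcal G_\rho$ allows junctions, while $\mathcal G$ also allows thin lines and arbitrary patterns. Throughout, $c$ and $C$ are positive constants depending only on $d,r,C_0,\mu,\rho$, unless stated otherwise. For cartoon images we take $\mu=1/(2C_0)$.

**Lemma 1.** *We have $\mathcal F\subset\mathcal G$, and $\mathcal F_0\subset\mathcal G_\rho$ with $\rho=(2\sqrt d\,C_0^2)^{-d}$. For $f\in\mathcal F$ and $t\ge1/n$, at most $Ctn^d$ pixels lie within distance $t$ of $\partial\Omega$.*

*Proof:* A segment joining $\Omega$ to $\Omega^c$ meets $\partial\Omega$. Pixels on opposite sides and within distance $h_0$ therefore differ by at least $1/C_0-dC_0h_0\ge\mu$. The count holds because $\partial\Omega$, a Lipschitz image of the sphere, is covered by $Ct^{1-d}$ balls of radius $t\le1$.

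Let $f\in\mathcal F_0$. If the cube of radius $h$ around $x_i$ does not meet both regions, then $|S_i^*|=|W_i|\ge m^d$. Otherwise this cube lies in $[0,1]^d$, since $2h_0\le1/C_0$. The map $\phi$ is onto, its image being open and closed, so we may write $x_i=\phi(u)$. Within Euclidean distance $h/C_0$ of $u$ there is a Euclidean ball of radius $h/(2C_0)$ on the same side of the unit sphere as $u$. Its image lies within distance $h$ of $x_i$ and contains an open cube of radius $\rho^{1/d}h$. That cube contains at least $\rho m^d$ pixels if $\rho m^d\ge1$. If $\rho m^d<1$, it is enough that $i\in S_i^*$. ∎

Write $\|\mathbf u\|_n^2=n^{-d}\sum_iu_i^2$ and $\mathrm{MSE}_f(\hat{\mathbf f})=\mathbb E\|\hat{\mathbf f}-\mathbf f\|_n^2$. Let $\mathcal R_n(\hat{\mathbf f},\mathcal F)$ be the supremum of the MSE over $\mathcal F$. Set
$$v_h=\frac{\sigma^2}{(nh)^d},\qquad h^{\rm WO}=\Bigl(\frac{\sigma^2}{n^d}\Bigr)^{1/(d+2\alpha)},\qquad \mathcal R^{\rm WO}=(h^{\rm WO})^{2\alpha}.$$
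We assume $1/n\le h^{\rm WO}\le h_0$. Outside this range, either the oracle's window is a single pixel or $\mathcal R^{\rm WO}\ge c$.

## 3 Neighborhood filters

A neighborhood filter selects for each pixel a set $S_i\subset W_i$ containing $i$. It fits a polynomial of degree at most $r$ to $(y_j)_{j\in S_i}$ by least squares, evaluates the fit at $x_i$, and clips the result to $[0,1]$. The fitted value is unique because $i\in S_i$. Given $S_i$, the unclipped value is linear in $\mathbf y$ and reproduces polynomials of degree at most $r$. For $r=0$ it is the average over $S_i$.

**Linear filtering (LF):** $S_i=W_i$.

**Yaroslavsky's filter (YF):** $S_i=\{j\in W_i:|y_i-y_j|<h_y\}$.

**Weight oracle (WO):** $S_i=\{j\in W_i:|f_i-f_j|<h_y\}$.

We take $h_y=\mu/2$. In an admissible window, pixels with the label of the center differ from it by at most $\mu/8$, and the others by at least $\mu$. So on $\mathcal G$ the oracle selects $S_i^*$.

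Let $q=\binom{r+d}{d}$, let $\psi_j=\bigl(((j-i)/m)^\nu\bigr)_{|\nu|\le r}\in\mathbb R^q$, and put $\mathbf G_S=m^{-d}\sum_{j\in S}\psi_j\psi_j^\top$. The next lemma contains the oracle rate of [1, 2] in the form we need.

**Lemma 2 (Weight oracle).** *There is a constant $m_0\ge1$ such that $\mathbf G_S\succeq c\,\mathrm{Id}$ whenever $m\ge m_0$, $S\subset W_i$ and $|S|\ge\rho m^d/2$. For $f\in\mathcal G_\rho$ and admissible $h$, the unclipped oracle is $L_h^*\mathbf y$, where*
$$\|L_h^*\|_{\rm op}\le C,\qquad \|L_h^*\mathbf f-\mathbf f\|_n\le Ch^\alpha,\qquad \mathbb E\|L_h^*\boldsymbol\varepsilon\|_n^2\le Cv_h .$$

*Proof:* If the first claim fails, there are $m_k\to\infty$, sets $S_k\subset\{-m_k,\dots,m_k\}^d$ with $|S_k|\ge\rho m_k^d/2$, and polynomials $g_k$ with unit coefficient vectors such that $m_k^{-d}\sum_{j\in S_k}g_k(j/m_k)^2\to0$. Along a subsequence, $g_k\to g\ne0$ uniformly on $[-1,1]^d$. For some $t>0$ the compact set $\{|g|\le t\}\cap[-1,1]^d$ has volume less than $\rho/4$. It eventually contains at most $\rho m_k^d/4$ of the points $j/m_k$. The normalized sum is then at least $\rho t^2/16$, a contradiction.

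It follows that the entries of $L_h^*$ are at most $Cm^{-d}$ in absolute value when $m\ge m_0$. The same holds for $m<m_0$, since they are entries of orthogonal projections. Each row and column has at most $(3m)^d$ nonzero entries, which gives the first and third bounds. The second follows by subtracting the Taylor polynomial. ∎

## 4 The PY filter with an arbitrary pilot

### 4.1 Algorithms

Given a pilot $\tilde{\mathbf f}$, the PY filter $\hat{\mathbf f}^{\rm PY}_h$ of [1] uses
$$S_i=\{j\in W_i:|\tilde f_i-\tilde f_j|<h_y\}.$$
In our upper bounds the pilot is any random vector defined jointly with the noise. It may even depend on $f$.

Put $\eta=\mu/8$. The set of *gross errors* and its expected size are
$$B=\{j:|\tilde f_j-f_j|>\eta\},\qquad p_j=\mathbb P(j\in B),\qquad p=n^{-d}\sum_jp_j .$$
For $i,j\notin B$ with $j\in W_i$, the difference $|\tilde f_i-\tilde f_j|$ is at most $3\mu/8$ if the labels agree, and at least $3\mu/4$ otherwise. Hence, on $\mathcal G$ and for admissible $h$,
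$$i\notin B\quad\Longrightarrow\quad S_i\,\triangle\,S_i^*\subset B\cap W_i .\tag{2}$$

We also consider two modifications.

**Noise splitting.** Draw an independent $\boldsymbol\xi\sim N(0,\sigma^2\mathrm{Id})$. Compute the pilot from $\mathbf y+\boldsymbol\xi$ and apply the filter to $\mathbf y-\boldsymbol\xi$. These two images are independent, each with noise variance $2\sigma^2$.

**Bandwidth selection.** Let $\Gamma$ be the set of admissible $h\ge\frac12(\sigma^2/n^d)^{1/(d+2)}$ for which $nh$ is a power of two. For a constant $K$, let $\hat h$ be the largest $h\in\Gamma$ such that
$$\|\hat{\mathbf f}^{\rm PY}_h-\hat{\mathbf f}^{\rm PY}_{h'}\|_n\le K\sqrt{v_{h'}}\quad\text{for all }h'\in\Gamma,\ h'\le h .\tag{3}$$

### 4.2 Performance bounds

Define
$$\kappa(\sigma)=1+\sigma\sqrt{\log(1+\sigma)} .$$

**Theorem 1.** *Let $f\in\mathcal G_\rho$, for instance $f\in\mathcal F_0$, and let the pilot be arbitrary. For every admissible $h_1$ and every $s\ge2$,*
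$$\frac1{n^d}\sum_i\mathbb E\max_{h_1\le h\le h_0}\bigl(\hat f^{\rm PY}_{h,i}-\hat f^{\rm WO}_{h,i}\bigr)^2\le C\bigl(\kappa(\sigma)\,p+v_{h_1}^s\bigr),\tag{4}$$
*where the maximum is over admissible bandwidths and $C$ also depends on $s$. In particular, for admissible $h\asymp h^{\rm WO}$,*
$$\mathrm{MSE}_f(\hat{\mathbf f}^{\rm PY}_h)\le C\bigl(\mathcal R^{\rm WO}+\kappa(\sigma)\,p\bigr).\tag{5}$$

**Remark 1.** The pilot need not be consistent, since errors below $\eta$ cost nothing. Moreover, if $\kappa(\sigma)p+v_h^2$ is negligible compared with the oracle's MSE, then (4) shows that the ratio of the two MSEs tends to one.

**Remark 2.** Replacing the pilot by $\mathbf f$ on an event of probability $\delta$ changes the MSE by at most $\delta$. Under (1), with $M\le\eta^2$ and $\tilde h\ge1/n$, this replacement leaves $p\le C\tilde h$ by Lemma 1. The risk on $\mathcal F_0$ is then at most $C(\mathcal R^{\rm WO}+\kappa(\sigma)\tilde h)+\delta$.

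*Proof:* **Step 1: one window.** Fix $i$ and $h=m/n$. Let $k=|B\cap W_i|$ and $\theta=k/m^d$, and let $\Sigma_k$ be the sum of the $k$ largest values of $|\varepsilon_j|$ in $W_i$. Put $\theta_0=\min\{\rho/2,m_0^{-d}\}$. We claim that if $i\notin B$ and $\theta<\theta_0$, then
$$|\hat f^{\rm PY}_{h,i}-\hat f^{\rm WO}_{h,i}|\le C(\theta+\Sigma_k/m^d).\tag{6}$$
If $m<m_0$, then $k=0$ and the two estimates agree by (2). Otherwise Lemma 2 applies to both $S_i$ and $S_i^*$. Let $\beta$ and $\beta^*$ be the fitted coefficient vectors. Subtracting the normal equations gives
$$\mathbf G_{S_i}(\beta-\beta^*)=m^{-d}\sum_{j\in S_i\triangle S_i^*}\pm\,\psi_j\,(y_j-\psi_j^\top\beta^*).$$
By (2) the sum has at most $k$ terms, so
$$\|\beta-\beta^*\|\le Cm^{-d}\bigl(k+\Sigma_k+k\|\beta^*\|\bigr).$$
Lemma 2 also gives $\|\beta^*\|\le C(1+|W_i|^{-1}\sum_{j\in W_i}|\varepsilon_j|)$, whence $k\|\beta^*\|\le C(k+\Sigma_k)$. Clipping is a contraction, so (6) follows.

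**Step 2: the largest noise values.** For a power of two $\bar m$, let $U_{i,\bar m}\ge0$ be the smallest number $U$ such that every nonempty $A\subset W_i(\bar m)$ satisfies
$$\Bigl(\sum_{j\in A}|\varepsilon_j|\Bigr)^2\le2\sigma^2|A|\Bigl(|A|\log\frac{2e^2(3\bar m)^d}{|A|}+U\Bigr).$$
There are at most $(2e(3\bar m)^d/l)^l$ ways to choose a set of size $l$ together with signs. The Gaussian tail bound therefore gives
$$\mathbb P(U_{i,\bar m}>u)\le\sum_{l\ge1}e^{-l-u}\le e^{-u}.$$
Take $\bar m\in[m,2m)$ and write $Z_{i,\bar m}=\sigma^2U_{i,\bar m}/\bar m^d$. For $0<\theta\le1$, Young's inequality yields
$$(\Sigma_k/m^d)^2\le C\bigl(\sigma^2\theta^2\log(e/\theta)+\theta Z_{i,\bar m}\bigr)\le C\bigl(\sigma^2\theta^2\log(e/\theta)+\theta^{s/(s-1)}+Z_{i,\bar m}^s\bigr).$$

Define the increasing function
$$\Psi(t)=t^{s/(s-1)}+\min\{1,\sigma^2t^2\log(e/t)\},\qquad 0\le t\le1,$$
and the truncated maximal function
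$$\theta_i^*=\min\Bigl\{1,\ \sup_{m\ge1}|B\cap W_i(m)|/m^d\Bigr\}.$$
Both estimates lie in $[0,1]$, so we obtain
$$\max_{h_1\le h\le h_0}\bigl(\hat f^{\rm PY}_{h,i}-\hat f^{\rm WO}_{h,i}\bigr)^2\le C\Bigl(\Psi(\theta_i^*)+\sum_{\bar m\ge nh_1}Z_{i,\bar m}^s\Bigr).\tag{7}$$
This also covers the cases $i\in B$ and $\theta\ge\theta_0$, since then $\Psi(\theta_i^*)\ge\theta_0^2$. The sum in (7) runs over powers of two, so its expectation is at most $Cv_{h_1}^s$.

**Step 3: summing over pixels.** The Hardy–Littlewood weak-type inequality on $\mathbb Z^d$ gives $\#\{i:\theta_i^*>t\}\le C|B|/t$. Hence, for every realization,
$$\sum_i\Psi(\theta_i^*)=\int_0^1\Psi'(t)\,\#\{i:\theta_i^*>t\}\,dt\le C|B|\int_0^1\frac{\Psi'(t)}t\,dt .$$
The first term of $\Psi$ contributes $s$ to the last integral. The second contributes at most
$$2\sigma^2\int_0^{t_*}\log(e/t)\,dt\le4\sigma^2t_*\log(e/t_*),$$
where $t_*=1$ if $\sigma\le1$, and $\sigma^2t_*^2\log(e/t_*)=1$ otherwise.

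For $\sigma\le1$ this is at most $4$. For $\sigma>1$ it equals $4/t_*$. In that case $\log(e/t)\le1/t$ implies $1/t_*\le\sigma^2$, so
$$1/t_*=\sigma\sqrt{\log(e/t_*)}\le\sigma\sqrt{\log(e\sigma^2)}\le C\kappa(\sigma).$$
Taking expectations proves (4). Lemma 2 and (4) with $s=2$ give (5). ∎

The next result makes no assumption on the shape of the regions.

**Theorem 2.** *Let $f\in\mathcal G$, for instance $f\in\mathcal F$, and let $h$ be admissible.*

*(a) For an arbitrary pilot,*
$$\mathrm{MSE}_f(\hat{\mathbf f}^{\rm PY}_h)\le C\Bigl(h^{2\alpha}+v_h+p+\frac{\sigma^2}{n^d}\sum_jp_j\log\frac e{p_j}\Bigr).$$

*(b) If the pilot is independent of the noise being filtered, as it is under noise splitting, then*
$$\mathrm{MSE}_f(\hat{\mathbf f}^{\rm PY}_h)\le C(h^{2\alpha}+v_h+p).$$

**Remark 3.** Under (1), the argument of Remark 2 and part (a) bound the risk on all of $\mathcal F$ by $C(\mathcal R^{\rm WO}+(1+\sigma^2)\tilde h)+\delta$. This proves the upper bound of [1] for bounded $\sigma$. Part (b) gives that bound at every noise level for the split filter, provided (1) holds for the pilot computed from $\mathbf y+\boldsymbol\xi$.

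*Proof:* Tile the image by at most $(2n/m)^d$ boxes of side at most $m$ pixels. Divide each box according to the labels, and call the pieces *cells*. A box has at most $1+1/\mu$ cells, because different labels in it take values at least $\mu$ apart. For a cell $Q$, put $Q^+=\bigcup_{i\in Q}W_i$. Each pixel belongs to at most $C$ of the sets $Q^+$.

Let $P_S$ be the orthogonal projection of $\mathbb R^S$ onto the restrictions of polynomials of degree at most $r$, and let $\ell_i(S)=(P_S)_{ii}$. Then $\sum_{i\in S}\ell_i(S)\le q$. By Cauchy–Schwarz, every such polynomial $g$ satisfies
$$g(x_i)^2\le\ell_i(S)\sum_{j\in S}g(x_j)^2,\qquad i\in S.$$
Let $L_h$ be the matrix of the unclipped PY filter, with the rows indexed by $B$ set to zero. For $i\in Q\setminus B$, (2) shows that $Q\setminus B\subset S_i$. Thus, for every vector $\mathbf u$,
$$(L_h\mathbf u)_i^2\le\ell_i(Q\setminus B)\,\|P_{S_i}\mathbf u\|_2^2 .\tag{8}$$

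Apply (8) to $\mathbf f$ minus the Taylor polynomial of $g_{\chi(i)}$ at $x_i$. This difference is $O(h^\alpha)$ on $S_i^*$, and it is $O(1)$ on $S_i\setminus S_i^*\subset B$. Summing over $i\in Q\setminus B$ gives
$$\sum_{i\in Q\setminus B}\bigl((L_h\mathbf f)_i-f_i\bigr)^2\le C\bigl(m^dh^{2\alpha}+|B\cap Q^+|\bigr).$$
The loss at each pixel of $B$ is at most one. Therefore
$$\|\hat{\mathbf f}^{\rm PY}_h-\mathbf f\|_n\le Ch^\alpha+C(|B|/n^d)^{1/2}+\|L_h\boldsymbol\varepsilon\|_n .\tag{9}$$
Inequality (8) also shows that $\|L_h\|_{\rm op}\le C$.

In case (b), condition on the pilot. Then $\mathbb E\|P_{S_i}\boldsymbol\varepsilon\|_2^2\le q\sigma^2$, so (8) gives $\mathbb E\|L_h\boldsymbol\varepsilon\|_n^2\le Cv_h$. Under splitting, $\boldsymbol\varepsilon$ is replaced by $\boldsymbol\varepsilon-\boldsymbol\xi$, which only changes constants.

In case (a), fix a cell $Q$. For a deterministic set $A\subset Q^+$, put
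$$X(A)=\sum_{i\in Q\setminus A}\frac{\ell_i(Q\setminus A)}q\ \max_{S:\,S\triangle S_i^*\subset A}\frac{\|P_S\boldsymbol\varepsilon\|_2^2}{\sigma^2}.$$
Each maximum involves $2^{|A|}$ chi-square variables with at most $q$ degrees of freedom, and the coefficients sum to at most one. By convexity, $\mathbb Ee^{X(A)/4}\le2^{|A|+q/2}$.

Write $B_Q=B\cap Q^+$. Almost surely,
$$\tfrac14X(B_Q)\le\sum_{j\in B_Q}\log\frac1{p_j}+\log\sum_{A\subset Q^+}e^{X(A)/4}\prod_{j\in A}p_j .$$
By Jensen's inequality, the last term has expectation at most $q+\sum_{j\in Q^+}\log(1+2p_j)$. Hence
$$\mathbb EX(B_Q)\le4q+8\sum_{j\in Q^+}p_j\log(e/p_j).$$
By (2) and (8), $\sum_{i\in Q}(L_h\boldsymbol\varepsilon)_i^2\le q\sigma^2X(B_Q)$. Sum over the cells and use (9). ∎

The rule (3) uses neither $\alpha$ nor $p$, and it preserves the rates.

**Corollary 1.** *Let $K$ be a sufficiently large constant. For every $\alpha\in[1,r+1]$ and every pilot, the filter with bandwidth $\hat h$ has MSE at most $C(\mathcal R^{\rm WO}+\kappa(\sigma)p)$ on $\mathcal G_\rho$. With noise splitting, its MSE is at most $C(\mathcal R^{\rm WO}+p)$ on $\mathcal G$. Here $C$ also depends on $K$.*

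*Proof:* In both cases, for all $h\in\Gamma$,
$$\|\hat{\mathbf f}^{\rm PY}_h-\mathbf f\|_n\le Ch^\alpha+\Delta+N_h .$$
Without splitting, take $\Delta=\max_{h\in\Gamma}\|\hat{\mathbf f}^{\rm PY}_h-\hat{\mathbf f}^{\rm WO}_h\|_n$ and $N_h=\|L_h^*\boldsymbol\varepsilon\|_n$. On $\Gamma$ we have $v_h\le2^d(\sigma^2/n^d)^{2/(d+2)}$, so (4) with $s=d+2$ gives $\mathbb E\Delta^2\le C(\kappa(\sigma)p+\sigma^2/n^d)$. With splitting, take $\Delta$ and $N_h$ from (9), so that $\mathbb E\Delta^2\le Cp$, and argue conditionally on the pilot in what follows.

We have $\mathbb EN_h\le C\sqrt{v_h}$. The operator norm bounds and the Gaussian Poincaré inequality give $\operatorname{Var}N_h\le C\sigma^2/n^d$. Since $|\Gamma|\le C\log(en^d/\sigma^2)$,
$$\mathbb E\max_{h\in\Gamma}(N_h-C\sqrt{v_h})_+^2\le C|\Gamma|\,\sigma^2/n^d\le C\mathcal R^{\rm WO}.$$
Let $D$ be the sum of $\Delta$ and $\max_{h\in\Gamma}(N_h-C\sqrt{v_h})_+$.

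Let $h_*$ be the largest element of $\Gamma$ not exceeding $h^{\rm WO}$. It exists, and $v_{h_*}\le2^d\mathcal R^{\rm WO}$. For $h\le h_*$ we have $h^\alpha\le\sqrt{v_h}$, and so
$$\|\hat{\mathbf f}^{\rm PY}_h-\mathbf f\|_n\le C_1\sqrt{v_h}+D$$
for a constant $C_1$. Take $K\ge4C_1$.

If $\hat h\ge h_*$, then (3) bounds the error by $(K+C_1)\sqrt{v_{h_*}}+D$. If $\hat h<h_*$, then (3) fails at $2\hat h\le h_*$ for some $h'\le\hat h$. This means $K\sqrt{v_{h'}}<2C_1\sqrt{v_{h'}}+2D$. Hence $C_1\sqrt{v_{\hat h}}\le D$, and the error is at most $2D$. Square and take expectations. ∎

### 4.3 Lower bounds

Let $\Omega^\circ=(\frac14,\frac34)^d$ and $f^\circ=\frac14+\frac12\mathbb 1_{\Omega^\circ}$. In this subsection $C_0$ is large enough, depending on $d$, that $f^\circ\in\mathcal F_0$. Pilots are now genuine estimators, that is, possibly randomized functions of $\mathbf y$ alone. Let $\mathcal P(\bar p)$ be the set of pilots with $p\le\bar p$ for every $f\in\mathcal F$.

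**Theorem 3.** *If $\sigma\ge1$ and $C(\sigma^2\log n)^{1/d}/n\le\bar p\le1$ for a sufficiently large $C$, then*
$$\sup_{\tilde{\mathbf f}\in\mathcal P(\bar p)}\ \inf_{h\ge0}\ \mathcal R_n(\hat{\mathbf f}^{\rm PY}_h,\mathcal F_0)\ \asymp\ \min\{1,\ \mathcal R^{\rm WO}+\kappa(\sigma)\,\bar p\}.$$

Requiring the errors to lie near the edge, as (1) does, does not remove the dependence on $\sigma$.

**Proposition 1.** *Let $\alpha=1$, $r=0$, $\sigma^2=n^{d-1/4}$ and $0<h_y\le1/2$. There is a pilot satisfying (1) for every $f\in\mathcal F$, with $\delta=1/n$ and $\tilde h\asymp n^{-1/(4d)}(\log n)^{3/d}$, such that for large $n$*
$$\inf_{h\ge0}\mathrm{MSE}_{f^\circ}(\hat{\mathbf f}^{\rm PY}_h)\ge c\,n^{-1/(4(d+1))}.$$
*The right side exceeds $\tilde h+\delta+\mathcal R^{\rm WO}$ by a power of $n$.*

**Remark 4.** Thus [1, Theorem 2] cannot hold with constants independent of $\sigma$. The lower bound in Proposition 1 is the rate $(\sigma^2/n^d)^{1/(d+1)}$ of linear filtering [2, Theorem 4.1].

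Both proofs use Grünbaum's inequality: a real random variable with a log-concave density is at most its mean with probability at least $1/e$ [13]. It applies to nonzero linear combinations of independent Gaussian and truncated Gaussian variables.

They also use a test for $f^\circ$. Given $0<a<1/12$, put
$$b=\bigl\lceil(2(d+2)\sigma^2a^{-2}\log n)^{1/d}\bigr\rceil .$$
A bar over an image denotes averaging over the windows $W_j(b)$. Let $T$ be the set of pixels within distance $b/n$ of $\partial\Omega^\circ$, and let
$$\mathcal A=\{\max_j|\bar y_j-\bar f^\circ_j|\le a\}.$$

**Lemma 3.** *Suppose $5dC_0b/n\le a$. Then $\mathbb P_{f^\circ}(\mathcal A)\ge1-1/n$. For every $f\in\mathcal F$, with probability at least $1-1/n$, every pixel $j$ farther than $5b/n$ from $\partial\Omega$ satisfies $|\bar y_j-f_j|\le2a$ and, if $\mathcal A$ holds, also $j\notin T$ and $|f_j^\circ-f_j|\le3a$.*

*Proof:* Each window has at least $b^d$ pixels, so $\max_j|\bar\varepsilon_j|\le a$ with probability at least $1-2n^{-2}$. This gives the first claim.

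On that event, the Lipschitz bound gives $|\bar y_k-f_j|\le2a$ whenever $\|k-j\|\le4b$. On $\mathcal A$ we then have $|\bar f_k^\circ-f_j|\le3a$ for these $k$. If $j$ were in $T$, two such pixels $k$ would have $\bar f^\circ_k=\frac14$ and $\bar f^\circ_k=\frac34$, contradicting $6a<\frac12$. So $j\notin T$, and $\bar f_j^\circ=f_j^\circ$. ∎

*Proof of Theorem 3:* The upper bound follows from (5) and clipping.

The minimax risk over a Hölder ball is of order $\mathcal R^{\rm WO}$ ([5, Theorem 5.1.2]; see also [2, Theorem 4.2]). The usual hypercube of bumps of width $h^{\rm WO}$ can be placed in the background of $f^\circ$, away from the edge. Every estimator therefore has risk at least $c\mathcal R^{\rm WO}$ on $\mathcal F_0$. It remains to find a pilot whose risk is at least $c\min\{1,\kappa(\sigma)\bar p\}$ for all $h$.

Use Lemma 3 with $a=\eta/3$. Its condition follows from the assumption on $\bar p$. Put $\tau=\sqrt{2\log\sigma}$, and toss an independent coin with success probability $\gamma$. If the toss succeeds and $\mathcal A$ holds, set
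$$\tilde f_j=\begin{cases}f_j^\circ,&y_j\le1+\sigma\tau,\\ 3/4,&\text{otherwise.}\end{cases}\tag{10}$$
In all other cases set $\tilde{\mathbf f}=\bar{\mathbf y}$.

Let $\varphi$ be the standard normal density. For every $f\in\mathcal F$,
$$\mathbb P(y_j>1+\sigma\tau)\le C\varphi(\tau)/(1+\tau)\le C/\kappa(\sigma).$$
Lemmas 1 and 3 give $p\le Cb/n+1/n+C\gamma/\kappa(\sigma)$. This is at most $\bar p$ for $\gamma=\min\{1,c\kappa(\sigma)\bar p\}$ with $c$ small.

Now let $f=f^\circ$, and consider the filter driven by (10), ignoring the test and the coin. A background pixel $i$ has $y_i\le1+\sigma\tau$ with probability at least $1/2$. In that case $S_i$ consists of the background pixels $j\in W_i$ with $y_j\le1+\sigma\tau$. Given $S_i$, these observations are independent truncated Gaussians with a common mean, which is at most
$$\frac14-\sigma\varphi\Bigl(\tau+\frac3{4\sigma}\Bigr)\le\frac14-\varphi(0)e^{-33/32}\le\frac18 .$$
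Here we used $\tau\le\sigma$ and $\sigma\ge1$.

The coefficients of the fitted value sum to one. By Grünbaum's inequality, the estimate is at most $1/8$ with conditional probability at least $1/e$. The actual filter therefore errs by at least $1/8$ at pixel $i$ with probability at least $\gamma(1/(2e)-1/n)\ge c\gamma$, since $n\ge1/h_0\ge8$. This holds for every $h$ and every background pixel. ∎

*Proof of Proposition 1:* Use Lemma 3 with $a=1/\log n$. Off $\mathcal A$, set $\tilde{\mathbf f}=\bar{\mathbf y}$. On $\mathcal A$, set $\tilde f_j=f_j^\circ$ for $j\notin T$. For $j\in T$, set $\tilde f_j=\frac14$ if $y_j\le\frac12$, and $\tilde f_j=\frac34$ otherwise. By Lemma 3, (1) holds with $M=9a^2$, $\delta=1/n$ and $\tilde h=Cb/n$.

Let $f=f^\circ$. We analyze the filter driven by the formula used on $\mathcal A$, which changes probabilities by at most $1/n$. Put $h_c=n^{-1/(4(d+1))}$. Then $b/n=o(h_c)$, $v_{h_c}=h_c$ and $\sigma b/n\to\infty$. Write $x_{i,1}$ for the first coordinate of $x_i$.

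If $h\le h_c$, each pixel with $x_{i,1}\le1/8$ has $S_i=W_i$. Its unclipped estimate is Gaussian with mean $1/4$ and variance at least $ch_c$. The MSE is therefore at least $ch_c$.

If $h>h_c$, we may assume $h\le1$. Consider the pixels with
$$\tfrac14-\tfrac12h_c\le x_{i,1}\le\tfrac14-2b/n$$
and all other coordinates in $(\frac14,\frac34)$. They make up a fraction at least $ch_c$ of the image. Each satisfies
$$|W_i\cap T|\ge cb(nh)^{d-1}\ge c(b/n)|W_i| .$$
A pixel $j\in W_i\cap T$ is selected when $y_j\le\frac12$. These events are independent and have probability at least $0.4$. So with probability tending to one, at least a quarter of $W_i\cap T$ is selected.

Given the selection, the selected pixels in $T$ have mean at most $-c\sigma$, and the other selected pixels have mean $1/4$. Their average thus has conditional mean at most $\frac14-c\sigma b/n\le0$. By Grünbaum's inequality, the clipped estimate is $0$ with probability bounded below. Again the MSE is at least $ch_c$. ∎

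## 5 Examples

In this section $h\asymp h^{\rm WO}$ is admissible.

**Example 1 (Pilots with an MSE guarantee).** Markov's inequality gives $p\le\eta^{-2}\mathrm{MSE}_f(\tilde{\mathbf f})$. On $\mathcal G_\rho$, therefore,
$$\mathrm{MSE}_f(\hat{\mathbf f}^{\rm PY}_h)\le C\bigl(\mathcal R^{\rm WO}+\kappa(\sigma)\,\mathrm{MSE}_f(\tilde{\mathbf f})\bigr).$$
This applies to curvelet thresholding, total variation denoising and learned denoisers alike. The deviation bounds asked for in [1] are not needed.

**Example 2 (Haar thresholding with cycle spinning [14]).** Let $n$ be a power of two and $f\in\mathcal F$. Hard-threshold the Haar coefficients at $\lambda=\sigma\sqrt{8(2d+2r+3)\log n}$, and average over all cyclic shifts.

With probability at least $1-n^{-2r-2}\ge1-\mathcal R^{\rm WO}$, all $n^{2d}$ noise coefficients are at most $\lambda/2$ in absolute value. A coefficient $\vartheta$ is then estimated to within $\frac32\min\{|\vartheta|,\lambda\}$. A basis vector supported on a cube of side $t$ pixels thus contributes at most $C\lambda t^{-d/2}$ to the pointwise error. It contributes at most $Ct/n$ if the cube crosses neither $\partial\Omega$ nor the frame.

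Summing over dyadic $t$, the error is at most $C(D/n+\lambda D^{-d/2})$ at pixels farther than $D/n$ from both $\partial\Omega$ and the frame. It is at most $C\lambda$ everywhere. Taking $D$ to be a large multiple of $\lambda^{2/d}$ gives $|B|/n^d\le C\lambda^{2/d}/n$, and $B$ is empty if $\lambda\le c$. By Theorem 1 and Remark 2,
$$\mathcal R_n(\hat{\mathbf f}^{\rm PY}_h,\mathcal F_0)\le C\Bigl(\mathcal R^{\rm WO}+\kappa(\sigma)\frac{(\sigma^2\log n)^{1/d}}n\Bigr).$$
The second term disappears when $\sigma\sqrt{\log n}\le c$. With noise splitting, and the threshold multiplied by $\sqrt2$, the bound holds on all of $\mathcal F$ without the factor $\kappa(\sigma)$.

**Example 3 (Yaroslavsky's filter).** For $\tilde{\mathbf f}=\mathbf y$ we have $p_j\le e^{-\eta^2/(2\sigma^2)}$. Theorem 2(a) bounds the risk on $\mathcal G$ by
$$C\bigl(\mathcal R^{\rm WO}+(1+\sigma^2)e^{-\eta^2/(2\sigma^2)}\bigr).$$
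For Gaussian noise, this extends the low-noise rate of [2, Theorem 4.4] to regions of any shape.

## 6 Conclusion

The second stage of the PY filter needs only that the pilot make few gross errors. Reusing the data multiplies their cost by $\kappa(\sigma)$ in the worst case, and noise splitting removes this factor. Our lower bounds cover $\sigma\ge1$ only, and we do not show that the last term in Theorem 2(a) is sharp. All the results require a known lower bound on the jump, so edges that fade out remain to be treated.
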